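# Trust Region Policy Optimization Can Unlearn: Last-Iterate Lower Bounds in the Restart Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-Based Trust Region Policy Optimization (TRPO) is known to produce a near-optimal policy somewhere among its iterates, provided the restart distribution covers an optimal policy. We show that this guarantee cannot be extended to the last iterate. For every target accuracy we construct a polynomial-size MDP, with concentrability coefficient at most 2, on which the unmodified algorithm first reaches that accuracy and then loses a constant fraction of the whole range of values. This happens with high probability after polynomially many iterations, and the only errors involved are the algorithm's own.

We also determine how fast general estimation errors can undo learning. Fix the discount and the concentrability coefficient. If the on-policy error is $\epsilon$ and the step sizes sum to $\tau\ge\tilde\Omega(1/\epsilon)$, the worst-case suboptimality of the last iterate is $\tilde\Theta(\min\{1,\epsilon^{3/2}\sqrt{\tau}\})$. Entropy regularization of order $\epsilon$ removes the growth in $\tau$.

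## 1 Introduction

Policy search methods in Reinforcement Learning (RL) repeatedly evaluate a policy from samples and move it a short distance. A user typically runs such a method until the budget is spent and keeps the final policy. This practice assumes that additional training does not destroy what has been learned.

**Trust Region Policy Optimization (TRPO):** Shani, Efroni and Mannor (2020), henceforth SEM, interpreted TRPO (Schulman et al. 2015) as mirror descent with an adaptively scaled proximity term. They proved global convergence in the restart model under the coverage assumption used for Conservative Policy Iteration (CPI; Kakade and Langford 2002). Their exact algorithms improve monotonically. For Sample-Based TRPO, their guarantee concerns the best iterate in hindsight.

**Improvement and Early Stopping:** CPI checks that each step improves the policy and halts when it cannot. Sample-Based TRPO does neither and still attains the same error floor. In their Remark 2, SEM therefore ask whether these safeguards are needed. We study the concrete form of this question:

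> ***Once TRPO has found a good policy, does it keep it?***

Without regularization, it need not. Section 2 sets up an inexact form of TRPO that contains the sample-based one. Section 3 bounds its last iterate from above, and Section 4 gives the lower bounds. Our contributions are:

- We show that the last iterate of Sample-Based TRPO can be $\Omega(1/(1-\gamma))$-suboptimal however small the target accuracy is. We use SEM's sampler, estimator, step sizes and rollout length, and we allow far larger batches than they require.
- For general errors, we prove upper and lower bounds on the last iterate that match in $\epsilon$ and $N$ up to logarithms (Table 1).
- We show that the regularized algorithm does not deteriorate in this way. Regularization thus affects whether a last-iterate guarantee exists at all, and not only its rate.

| Output | Worst-case suboptimality |
|---|---|
| Best iterate (as in SEM) | $\tilde O(\epsilon)$ |
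| Last iterate, unregularized (this work) | $\tilde\Theta(\min\{1,\epsilon^{3/2}N^{1/4}\})$ |
| Last iterate, $\lambda=\epsilon$ (this work) | $\tilde O(\epsilon)$ |

*Table 1: Inexact TRPO with on-policy error $\epsilon$ and SEM's step sizes, after $N\ge\tilde\Omega(\epsilon^{-2})$ iterations. Only the dependence on $\epsilon$ and $N$ is shown. All rows refer to the unregularized objective.*

## 2 Preliminaries and Notations

We consider discounted MDPs with $S$ states, $A$ actions, costs in $[0,1]$ and horizon $H=1/(1-\gamma)$. The value of a policy $\pi$ is $v^\pi$, and $\pi^*$ is an optimal policy. The suboptimality of $\pi$ under a target distribution $\mu$ is $\Delta(\pi)=\mu v^\pi-\mu v^{\pi^*}$. The algorithm restarts from a distribution $\nu$. We write
$$d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1},\qquad C^{\pi^*}=\|d_{\mu,\pi^*}/\nu\|_\infty .$$

For $\lambda\in[0,1]$, the regularized functions $v^\pi_\lambda$ and $q^\pi_\lambda$ are obtained by adding $\lambda(\log A+\sum_a\pi(a|s)\log\pi(a|s))$ to every cost at state $s$. Even when $\lambda>0$, the symbols $\pi^*$ and $\Delta$ refer to the unregularized problem.

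**Inexact TRPO.** Starting from the uniform policy, the algorithm iterates
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(-t_k\hat g_k(s,a)),\tag{1}$$
where $\hat g_k=g_k+e_k$ estimates $g_k=q_\lambda^{\pi_k}+\lambda\log\pi_k$. We assume $\lambda t_k\le1$ and write $\tau_k=\sum_{i<k}t_i$. A run is *$(\epsilon,G)$-accurate* if, for every $k$, all entries of $g_k$ and $\hat g_k$ lie in $[-G,G]$ and
$$\mathbb E\sum_s d_{\nu,\pi_k}(s)\,\|e_k(s,\cdot)\|_\infty^2\le\epsilon^2 .$$

**Sample-Based TRPO.** We use the KL version of SEM's algorithm. At iteration $k$ it draws $M_k$ independent states from
$$d^T_k=(1-\gamma)\sum_{t<T}\gamma^t\,\nu(P^{\pi_k})^t+\gamma^T\nu(P^{\pi_k})^T .\tag{2}$$
At each drawn state it takes a uniform action, follows $\pi_k$, and records the discounted sum of the costs at times $0,\dots,T-1$. Let $q_k^T(s,a)$ be the mean of this return.

A state drawn $n_k(s)\ge1$ times is *visited*. At a visited state, $\hat q_k(s,a)$ is $A/n_k(s)$ times the sum of the returns recorded for $(s,a)$, and $\hat g_k=\hat q_k+\lambda\log\pi_k$. All other states keep their policy, which corresponds to $\hat g_k=0$.

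For $\lambda=0$ and target accuracy $\epsilon_0$, SEM prescribe
$$t_k=\frac1{H\sqrt{k+1}},\qquad T=\lceil H\log(32AH/\epsilon_0)\rceil .\tag{3}$$
(The fraction inside the logarithm is printed inverted in their Appendix E.) Their Theorem 5 states that, for all batch sizes above a polynomial threshold, with high probability
$$\min_{k\le N}\Delta(\pi_k)=\tilde O\big(H^2/\sqrt N+C^{\pi^*}H^2\epsilon_0\big).\tag{4}$$

The next proposition relates the two algorithms (Appendix A.1).

**Proposition 1 (Sample-Based to Inexact Updates).** *If $M_k\ge M$ for all $k$, then Sample-Based TRPO is $(\epsilon,G)$-accurate with $G=2AH(1+\lambda\log A)$ and $\epsilon^2=G^2(S/M+5\gamma^T)$.*

## 3 The Last Iterate of Inexact TRPO

Two facts limit the damage that errors can cause. The suboptimality averages to $O(\epsilon)$ over the run, and it rises by at most $O(\epsilon^2)$ per unit of step size. To end at level $x$, a run must therefore spend time $\Omega(x/\epsilon^2)$ above $x/2$. This forces $x^2/\epsilon^2=O(\epsilon\tau_N)$. Appendix A.2 makes the argument precise.

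**Theorem 2 (Last-Iterate Rate: Inexact TRPO).** *Consider an $(\epsilon,G)$-accurate run with $0<\epsilon\le1\le G$. Let $\bar\epsilon=\epsilon\sqrt{C^{\pi^*}H}$ and $\bar t=1/(4GH\log(2G/\epsilon))$.*

1. *(Unregularized) Let $\lambda=0$, and suppose that $t_k\le\bar t$ whenever $\tau_{k+1}>\tau_N/2$. With $R_N=1+\log A+G^2\sum_{k<N}t_k^2$,*
$$\mathbb E\Delta(\pi_N)\le O(H)\Big(\frac{R_N^{3/2}}{\tau_N}+\bar\epsilon+\bar\epsilon^{3/2}\sqrt{\tau_N}\Big).$$
2. *(Regularized) Let $\lambda>0$ and $t_k=1/(\lambda(k+2))$. For all $N\ge2/(\lambda\bar t)$,*
$$\mathbb E\Delta(\pi_N)\le O(H)\Big(\frac{G^2\log N}{\lambda N}+\lambda\log A+\bar\epsilon+\frac{\bar\epsilon^2}{\lambda}\Big).$$

The unregularized bound eventually grows with $N$. We now show that this growth is real.

## 4 Lower Bounds for Inexact and Sample-Based TRPO

### 4.1 Warm Up: Inexact TRPO

**Theorem 3 (Lower Bound: Inexact TRPO).** *Let $\lambda=0$, $\gamma\ge1/2$ and $\epsilon\in(0,1]$. Fix any step sizes $t_k\in(0,1]$ and any $N$ with $\tau_N\ge300\epsilon^{-1}\log(9/\epsilon)$. There is an MDP with four states, at most $20/\epsilon$ actions, $\mu=\nu$ and $C^{\pi^*}=1$, and a deterministic $(\epsilon,H+8)$-accurate run on it, such that*
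$$\Delta(\pi_N)\ge\Omega(H)\min\Big\{1,\ \epsilon^{3/2}\sqrt{\tau_N/\log(9/\epsilon)}\Big\}.$$

The construction (Appendix B) has two branches. While the policy uses one of them, large errors on the other are almost free, and they make it slightly worse than the branch in use. A small error then moves the policy to the worse branch, and the roles are exchanged. A safe action is always available, but small errors over the earlier part of the run have built up too large a preference against it.

### 4.2 Sample-Based TRPO

The errors in Theorem 3 are chosen by an adversary. Sample-Based TRPO appears much safer. It changes nothing at unvisited states, and at visited states its estimates have bias at most $H\gamma^T$. Our main result is that it fails nevertheless.

**Theorem 4 (Lower Bound: Sample-Based TRPO).** *There is an absolute constant $K$ for which the following holds. Let $H\ge100$, let $A\ge4$ be even, and let $T$ be an integer with*
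$$4H\le T\le\tfrac1{20}H^2\log A .$$
*Put $B=H\gamma^{-T}$. For every $N\ge(AB)^K$ there is an MDP with $A$ actions and $S\le AB^{12}$ states, together with $\mu,\nu$ satisfying $C^{\pi^*}\le2$, with the following property. Run Sample-Based TRPO with $\lambda=0$, $t_k=1/(H\sqrt{k+1})$ and any batch sizes*
$$64S\gamma^{-T}\log N\le M_k\le\exp(N^{1/20}).$$
*Then, with probability at least $1-1/N$,*

1. *(Learning) $\Delta(\pi_k)\le2H\gamma^T$ for all $N^{2/3}\le k\le N/2$;*
2. *(Unlearning) $\Delta(\pi_N)\ge H/125$.*

To compare with (4), fix $\gamma=0.99$ and any $\epsilon_0\in(0,1)$. Take $A=2\lceil4\epsilon_0^{-1/4}\rceil$ and the prescribed $T$ from (3). Since $A^4\ge4096/\epsilon_0$, we have $400\le T\le500\log A$, so the theorem applies. We can take $S$, $N$ and $M_k$ polynomial in $1/\epsilon_0$, with $M_k$ above SEM's threshold. The algorithm is then $\epsilon_0$-optimal for almost half of the run and ends with $\Delta(\pi_N)\ge0.8$. Hence **the minimum in (4) cannot be replaced by the last iterate**, even if the error floor is weakened to any function of $\epsilon_0$ that tends to zero.

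The proof (Appendix C) has three ingredients.

- **Amplification.** When states are updated at different times, a tiny bias can lock a state into an action just before that action deteriorates. In a binary tree, each level multiplies the damage by a constant larger than one.
- **Dilution.** On-policy sampling would repair the tree. We use many copies of equal value and make the policy rotate among them, so that no copy is in use long enough to be repaired.
- **Scheduling.** Costs placed at the last step of a rollout are seen by one state and by none of its predecessors. We use them to build clocks, which make the algorithm generate the required schedule itself.

**Remark 1 (Is Early Stopping Needed?).** In Theorem 2, stopping at $\tau_N=\tilde\Theta(1/\bar\epsilon)$ gives a last iterate with error $\tilde O(H\bar\epsilon)$, so no improvement check is needed. Theorems 3 and 4 show that the unregularized algorithm cannot safely be left running at a fixed estimation accuracy.

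**Remark 2 (The Effect of Regularization).** On the instances above, keep $T$ and $M_k$ and run the regularized algorithm with $\lambda=\epsilon_0^{3/8}$. Proposition 1 gives $\epsilon=O(A\gamma^{T/2})=O(\epsilon_0^{3/8})$. For small $\epsilon_0$, Theorem 2 then bounds the expected error of *every* iterate after a polynomial burn-in by $\tilde O(\epsilon_0^{3/8})$.

## 5 Related Works

Best-iterate and average-iterate bounds for (1) under coverage of an optimal policy were proved by SEM and by Agarwal et al. (2021), using the regret argument of Even-Dar, Kakade and Mansour (2009). Last-iterate bounds with an error floor are known when the error is small uniformly over states (Cen et al. 2022; Xiao 2022; Lan 2023). Yuan et al. (2023) obtain such bounds for on-policy errors, using geometrically increasing step sizes and additional concentrability conditions on the iterates. The regularized part of Theorem 2 is in the spirit of these results.

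Two closer works give last-iterate upper bounds that grow with the length of the run. Sherman, Koren and Mansour (2025) use essentially our error condition and treat general policy classes under gradient dominance. Their bound for the KL geometry contains a term $N^{4/7}\epsilon$. Huang et al. (2026) study coverage collapse in post-training. Their final-policy bound for approximate mirror descent (Theorem E.1) contains the step size times the sum of the mean squared errors, the analogue of $\epsilon^2\tau_N$. Both settings differ from ours. In the restart model, Theorems 2 and 3 show that some growth is unavoidable and identify its order. We know of no earlier published result of this kind, and of none showing that tabular TRPO leaves a near-optimal policy because of its own estimation errors.

The comparison of the last iterate with a suffix of the run follows Shamir and Zhang (2013). The danger of updating states in an unfavorable order goes back to Williams and Baird (1993), who prescribe the order. Li et al. (2021) use a staged construction to show that softmax policy gradient can be exponentially slow. Deterioration under prolonged training was observed empirically by Dohare, Lan and Mahmood (2023). We do not claim that our mechanism explains those experiments.

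## 6 Conclusions and Future Work

The best-iterate form of the guarantee for unregularized Sample-Based TRPO is necessary. Under general on-policy errors, the last iterate deteriorates at the rate $\epsilon^{3/2}\sqrt{\tau_N}$, and a small entropy term prevents this.

Our results have three limitations. The hard MDPs depend on $N$, and the exponent $K$ is large. Theorems 2 and 3 do not match in $H$, and the lower bound does not track $C^{\pi^*}$. Finally, Theorem 4 uses the truncation of both the sampler and the rollouts, and it leaves open whether rollouts much longer than $H^2\log A$ make the last iterate safe.

## Appendix A: Upper Bounds

### A.1 Proof of Proposition 1

Let $Q=H(1+\lambda\log A)$. Returns lie in $[0,Q]$ and $\hat q_k\in[0,AQ]$. At a visited state, $\lambda\log\pi_{k+1}$ equals $(1-\lambda t_k)\lambda\log\pi_k-\lambda t_k\hat q_k$ up to an additive constant. By induction, the entries of $\lambda\log\pi_k(\cdot|s)$ differ by at most $AQ$. The largest entry is at least $-\lambda\log A$, so all of them lie in $[-2AQ,0]$. Thus $|g_k|,|\hat g_k|\le G$.

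Condition on the past and on $n_k(s)=n\ge1$. Then $\hat q_k(s,\cdot)$ is the average of $n$ independent vectors with mean $q_k^T(s,\cdot)$ and Euclidean norm at most $AQ$. Hence
$$\mathbb E\|e_k(s,\cdot)\|_\infty^2\le\frac{2A^2Q^2}{n}+2\gamma^{2T}Q^2\le G^2\Big(\frac1{n+1}+\gamma^T\Big).$$
The final bound also holds for $n=0$, where $e_k=-g_k$. Since $n_k(s)$ is binomial, $d_k^T(s)\,\mathbb E[1/(n_k(s)+1)]\le1/M$. Finally, $d_{\nu,\pi_k}$ is at most $d_k^T$ plus a measure of mass $\gamma^T$, and $\|e_k\|_\infty^2\le4G^2$. Summing over $s$ proves the claim. ∎

### A.2 Proof of Theorem 2

We use two standard identities. The first is the regularized performance difference identity (SEM, Appendix F): for every $\pi$,
$$\mu v_\lambda^{\pi}-\mu v_\lambda^{\pi_k}=H\,\mathbb E_{s\sim d_{\mu,\pi}}\big[\langle g_k,\pi-\pi_k\rangle+\lambda\,\mathrm{KL}(\pi\|\pi_k)\big].\tag{5}$$
The second is the three-point identity for (1), valid at every state:
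$$t_k\langle\hat g_k,\pi_{k+1}-\pi\rangle=\mathrm{KL}(\pi\|\pi_k)-\mathrm{KL}(\pi\|\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k).\tag{6}$$

We have $d_{\mu,\pi^*}\le C^{\pi^*}\nu\le C^{\pi^*}Hd_{\nu,\pi_k}$. Also $\mu\le Hd_{\mu,\pi^*}\le C^{\pi^*}H\nu$, so $d_{\mu,\pi_k}\le C^{\pi^*}Hd_{\nu,\pi_k}$. The expected squared error is therefore at most $\bar\epsilon^2$ under both $d_{\mu,\pi^*}$ and $d_{\mu,\pi_k}$.

**Lemma 5 (bounded deterioration).** *If $t_k\le\bar t$, then $\mathbb E[\mu v_\lambda^{\pi_{k+1}}-\mu v_\lambda^{\pi_k}]\le2Ht_k\bar\epsilon^2$.*

*Proof.* Apply (5) with $\pi=\pi_{k+1}$. By (6) with $\pi=\pi_k$, the bound $\lambda t_k\le1$ and Pinsker's inequality, the bracket at each state is at most
$$\|e_k\|_\infty\|\pi_{k+1}-\pi_k\|_1-\frac{\|\pi_{k+1}-\pi_k\|_1^2}{2t_k}\le\frac{t_k}2\|e_k\|_\infty^2 .$$
Since $\pi_{k+1}\le\exp(2t_kG)\pi_k$, a trajectory with at most $1/(2t_kG)$ steps is at most three times as likely under $\pi_{k+1}$ as under $\pi_k$. So $d_{\mu,\pi_{k+1}}$ is at most $3d_{\mu,\pi_k}$ plus a measure of mass at most $\exp(-1/(2t_kGH))\le\epsilon^2/(4G^2)$. The expected squared error under $d_{\mu,\pi_{k+1}}$ is thus at most $3\bar\epsilon^2+\epsilon^2\le4\bar\epsilon^2$. ∎

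Let $\Phi_k=\mathbb E\,\mathbb E_{s\sim d_{\mu,\pi^*}}\mathrm{KL}(\pi^*\|\pi_k)$, so that $\Phi_0\le\log A$. Apply (5) and (6) with $\pi=\pi^*$, and use $t_k\langle\hat g_k,\pi_k-\pi_{k+1}\rangle-\mathrm{KL}(\pi_{k+1}\|\pi_k)\le t_k^2G^2/2$. This gives
$$\frac{t_k}H\,\mathbb E[\mu v_\lambda^{\pi_k}-\mu v_\lambda^{\pi^*}]\le(1-\lambda t_k)\Phi_k-\Phi_{k+1}+\frac{t_k^2G^2}2+2t_k\bar\epsilon .\tag{7}$$

**The unregularized case.** We may assume $\bar\epsilon\le1$, since $\Delta\le H$. Put $R=R_N+2\bar\epsilon\tau_N$. Summing (7) gives $\sum_{k<N}t_k\mathbb E\Delta(\pi_k)\le HR$.

Fix $W\le\tau_N/2$. The indices $k<N$ with $\tau_{k+1}>\tau_N-W$ have total step size between $W$ and $W+1$. One of them satisfies $\mathbb E\Delta(\pi_k)\le HR/W$. By Lemma 5,
$$\mathbb E\Delta(\pi_N)\le HR/W+2H\bar\epsilon^2(W+1).$$
With $W=\min\{\tau_N/2,\sqrt R/\bar\epsilon\}$, this is $O(H)(R/\tau_N+\bar\epsilon\sqrt R)$. If $R_N\le\bar\epsilon\tau_N$, then $R\le3\bar\epsilon\tau_N$. Otherwise $R\le3R_N$ and $\bar\epsilon\le R_N/\tau_N$. The claim follows in both cases.

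**The regularized case.** Let $\Delta_k=\mathbb E\mu v_\lambda^{\pi_k}-\mu v^{\pi^*}$, so that $\Delta_k\ge\mathbb E\Delta(\pi_k)\ge0$. Divide (7) by $t_k$ and sum. The terms $\lambda(k+1)\Phi_k-\lambda(k+2)\Phi_{k+1}$ telescope. Using $\mu v_\lambda^{\pi^*}\le\mu v^{\pi^*}+H\lambda\log A$, we get
$$\frac1N\sum_{k<N}\Delta_k\le O(H)\Big(\lambda\log A+\frac{G^2\log N}{\lambda N}+\bar\epsilon\Big).$$
Some $k$ with $\lfloor N/2\rfloor\le k<N$ has $\Delta_k$ at most twice this average. From that index on, each step size is at most $2/(\lambda N)\le\bar t$. Lemma 5 gives $\Delta_N\le\Delta_k+4H\bar\epsilon^2/\lambda$. ∎

## Appendix B: Proof of Theorem 3

Here and in Appendix C, the actions at a state are partitioned into nonempty *types*. Actions of the same type have the same cost and transitions. Set
$$\delta=\epsilon/9,\qquad L=\frac8\delta\log\frac1\delta,\qquad n=\Big\lfloor\min\Big\{\frac1\delta,\sqrt{\frac{\tau_N}{4L}}\Big\}\Big\rfloor\ge1,\qquad J=\lceil\tau_N/L\rceil .$$

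**The MDP.** There are $2(n+1)$ actions, divided equally among the types at each state.

- At the *root*, the safe type stays at the root and the risky type moves to the switch. Both are free.
- At the *switch*, type $i\in\{0,1\}$ moves to leaf $i$ for free.
- At either *leaf*, type $a\in\{0,\dots,n\}$ costs $a\delta$ and returns to the root.

Let $\mu=\nu$ be the point mass at the root. Playing safe is optimal and has value zero, so $C^{\pi^*}=1$.

**The trajectory.** We prescribe the policy at the switch and at the leaves as a function of a continuous time $\tau$. Period $j\ge1$ is the interval $[(j-1)L,jL]$, and it *favors* leaf $j\bmod2$. In each period, the log-odds of the favored leaf at the switch are $\delta\cdot\mathrm{dist}(\tau,L\mathbb Z)$.

Define targets $a_j=\min\{n,\max\{0,j-J+n\}\}$. Since $J\ge4n^2$, we have $a_0=a_1=0$. Each leaf has logits $\theta(\tau,a)$, initially zero. During the middle half of period $j$, the unfavored leaf is *rewritten*: its logits move linearly to $-2L\delta|a-a_{j+1}|$. At all other times $\partial_\tau\theta(\tau,a)=-a\delta$. Consecutive rewrites of a leaf are separated by time $3L/2$. So all logits lie in $[-3.5L,0]$, and they move at speed at most 7.

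Call a leaf *trapped in* $[b,b']$ if $\theta(a+1)-\theta(a)$ is at least $L\delta/4$ for $a<b$ and at most $-L\delta/4$ for $a\ge b'$. Since $\exp(-L\delta/4)=\delta^2$, its mean type is then within $\sum_{i\ge1}i\delta^{2i}\le1/4$ of $[b,b']$.

A leaf rewritten with target $b$ stays trapped in $[b,b]$ until its next rewrite. From time $L/4$ until its first rewrite, a leaf is trapped in $[0,0]$. Being trapped in a given interval is preserved by convex combinations of logits. Hence, at any time $\tau\ge L/4$ in period $j$, the favored leaf is trapped in $[a_j,a_j]$ and the other leaf is trapped in $[a_{j-1},a_{j+1}]$. Before time $L/4$ the leaves coincide. Their mean costs therefore always differ by at most $2\delta$.

**The errors.** We choose $e_k$ so that $\pi_k$ follows this prescription at time $\tau_k$.

- At the switch, the log-odds move at speed $\delta$ and the true action gap is at most $2\delta$. An error of size $3\delta$ suffices.
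- At a leaf, take $e_k(a)=-(\theta(\tau_{k+1},a)-\theta(\tau_k,a))/t_k-a\delta$. This has size at most 8, and it vanishes unless $[\tau_k,\tau_{k+1}]$ meets a rewrite of that leaf. In that case the leaf has occupancy at most $\exp(-\delta(L/4-1))\le9\delta^2/8$. At most one leaf is affected.
- At the root, put error $\delta$ on the safe type and zero on the risky type.

The mean squared error is at most $9\delta^2+72\delta^2=\epsilon^2$, and $|\hat g_k|\le H+8$.

**The last iterate.** Let $x_k\le n\delta$ be the expected leaf cost after the switch under $\pi_k$, and let $v_k$ be the value of the root. The $q$-value of the risky type exceeds that of the safe type by $\gamma^2x_k+\gamma^3v_k-\gamma v_k\le x_k$.

We have $x_k\le\delta/4$ whenever $L/4\le\tau_k\le(J-n-1)L$. The other iterations have total step size at most $L/4+1+(n+1)L\le3nL$. The final log-odds of the risky type are thus at least
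$$\sum_{k<N}t_k(\delta-x_k)\ge\tfrac34\delta\tau_N-3n^2L\delta\ge0 .$$
Since $a_J=n$, we have $x_N\ge\frac12(n-\frac14)\delta\ge3n\delta/8$. Finally, $v_N\ge\gamma^2x_N/2+\gamma^3v_N$, which gives $\Delta(\pi_N)=v_N\ge Hn\delta/64$. Substituting $n$ and $L$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4

We define the MDP in C.1 and compute what its rollouts see in C.2. All randomness is handled in C.3. Section C.4 shows by induction that the algorithm follows the intended schedule, and C.5 concludes.

### C.1 The Construction

**Parameters.** Set
$$\rho=0.8\gamma,\qquad h=\Big\lceil\frac{\log B}{\log2\rho}\Big\rceil,\qquad n=2^{h+1}-1,\qquad D_i=\frac H{20}(2\rho)^{i-h},\qquad\beta=\frac{\gamma^T}{20},$$
$$\kappa=\frac H{20(n+1)},\qquad w=\frac1{120B(n+1)},\qquad w_0=\frac{\kappa w}{16H},\qquad r=\lceil9\log_AB\rceil,\qquad m=A^r .$$
Then $D_0\le\beta$ and $\kappa=\rho^hD_0/2$. We need three inequalities:
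$$\frac{15H}m\le\frac{\kappa w_0}8,\qquad r+h+\lceil H\rceil+2\le T,\qquad\gamma^{2r}\ge0.21.\tag{8}$$

To check them, note that $B\ge5000$, $2\rho\ge1.584$ and $\log(1/\gamma)\le1.01/H$.

- The first follows from $n+1\le4B^{1.51}$, since $120H/(\kappa w_0)\le10^8B(n+1)^3\le B^9\le m$.
- For the second, $r\le6.5\log B+1$ and $h\le2.2\log B+1$. The left side is therefore at most $0.09T+1.5H\le T$.
- For the third, the upper bound on $T$ gives $r\le1+6.5\log H+0.455H\le0.77H$.

We measure time by $u_k=\tau_k/\tau_N\in[0,1]$. We have $\sqrt N/H\le\tau_N\le2\sqrt N/H$, so $u_{k+1}-u_k\le N^{-1/2}$. Put
$$\zeta=N^{-1/10},\qquad\sigma(u)=\frac1{1+\exp(-u)},\qquad\phi(u)=\int_0^1\sigma(uy)\,dy .$$
On $[0,1]$ we have $\phi'\ge\sigma'(1)/2\ge1/11$.

**Building blocks.** Costs are zero unless stated otherwise. Unassigned transition probability goes to a free absorbing sink. A *corridor* is a deterministic chain of states, each with a single type.

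- **Tolls.** The toll corridor has $\lceil H\rceil$ states of cost 1, and hence value $W\ge0.63H$. A type has *toll* $c\le H/20$ if it enters this corridor with probability $c/(\gamma W)\le0.1$.
- **Biases.** The bias corridor has $T-1$ states, and only the last one has a cost, equal to 1. A type has *bias* $b\le\beta$ if it enters this corridor with probability $b/\gamma^{T-1}\le0.05$.
- **The timer.** This state has two types of $A/2$ actions each. Type 1 costs $\zeta$. Type 0 is free and leads to a single-type state of cost $(\zeta+1/\tau_N)/\gamma$. The *signal corridor* has $T-2$ states and leads to the timer.
- **Clocks.** A clock with switching times $0<y_1<\dots<y_J<1$, where $J<A$, is a state with types $0,\dots,J$. In addition to its other transitions, type $j$ enters the signal corridor with probability $(J-j)/(2AH)$ and the bias corridor with probability $\zeta\sum_{1\le i\le j}\phi(y_i)/(2AH)$. These probabilities total at most $1-\gamma$. We put $y_0=0$ and $y_{J+1}=1$.

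**The trees.** Number the nodes of a complete binary tree of height $h$ by $z=1,\dots,n$ in in-order (left subtree, node, right subtree). Give node $z$ the time slot $(o_z,o_{z+1})$, where $o_z=1-3w(n+1-z)$. The MDP contains $m$ copies of this tree, which share their leaves.

- A leaf $z$ is a clock with the single switching time $o_z+w$. Type 0 has bias $D_0$, and type 1 has toll $D_0$.
- An internal node of height $i\ge1$ has two types. Type 0 has bias $\kappa$ and moves to the left child with probability 0.8. Type 1 has toll $\rho D_{i-1}$ and moves to the right child with probability 0.8.

**The router.** This is a complete $A$-ary tree with $r$ levels of clocks. Its $m$ exits are the top nodes of copies $1,\dots,m$, in order. At a router node, type $j\in\{0,\dots,A-1\}$ moves to child $j$ with probability $\gamma$. For $j\ge1$, the switching time is $y_j=(l-1)/m$, where $l$ is the first copy below child $j$.

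**The root.** Type 0 has bias $\beta$. Type 1 moves to the top of the router with probability 0.9. With probability 0.1 it moves to an extra state that leads into the bias corridor.

**The controllers.** A *feeder* for a set of states is a corridor of $T-1$ states whose last state moves to a uniformly random element of the set. Each internal index $z$ has a *controller*, which is a clock with switching times
$$w_0,\qquad o_z+w,\qquad o_z+2w .$$
With probability $\gamma$, its types 0 and 2 enter a feeder for the $m$ copies of $z$. One further single-type state, the *pump*, moves into a feeder for the set of router nodes.

**The distributions.** Let $\mu$ be the point mass at the root. Type 0 there has total cost $\beta$, whereas type 1 has total cost at least $0.1\gamma^T=2\beta$. So $\pi^*$ plays type 0, and $d_{\mu,\pi^*}$ is supported on the root, the bias corridor and the sink.

The *sources* are the root, the timer, the pump, the leaves and the controllers. There are $n+3$ of them. Let $\nu$ be the equal mixture of $d_{\mu,\pi^*}$ and the uniform distribution on the sources. Then $C^{\pi^*}\le2$. Since $m\le AB^9$ and $T\le B$, we have $m(n-1)/2\le S\le AB^{12}$.

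**Convention.** The quantities $H,S,n,m,\kappa,w,w_0,\beta$ and their reciprocals are at most $(AB)^{O(1)}$. We take $K$ so large that, in the finitely many comparisons below, a larger power of $N$ dominates a smaller one regardless of such factors. Put
$$\eta=A\exp(2N^{1/20}-N^{1/10}).$$
A quantity is *negligible* if its absolute value is at most $N\eta$. In particular, it is then below $N^{-2}$.

### C.2 What the Rollouts See

Let $V_k(s)$ be the expected discounted cost incurred in the toll corridor when following $\pi_k$ from $s$. Let $x_k$ be the probability of type 1 at the timer, and put $\alpha=\zeta\gamma^{T-1}/(2AH)$.

**Lemma 6 (truncated values).** *At the root, a router node or a tree node $s$, the value $q_k^T(s,j)$ is the sum of:*

- *the toll and the bias of type $j$;*
- *$\gamma pV_k(s')$, if type $j$ moves with probability $p$ to a router or tree node $s'$;*
- *the clock term $\alpha\big[(J-j)x_k+\sum_{1\le i\le j}\phi(y_i)\big]$, if $s$ is a clock.*

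*At a controller, $q_k^T(s,j)$ is the clock term alone.*

*Proof.* By the second inequality in (8), all tolls reachable from the root, the router or the trees are paid before time $T$.

A rollout that enters the bias corridor on its first transition pays at time $T-1$. One that enters the signal corridor on its first transition reaches the timer at time $T-1$, and so sees only the immediate cost there, whose mean is $\zeta x_k$. Entering either corridor on a later transition produces no cost before time $T$. A rollout from a controller leaves the feeder at time $T$. ∎

**Lemma 7 (ties).** *Suppose that in every copy all nodes $z'<z$ play type 1 and all nodes $z'>z$ play type 0. If $z$ is internal, its two types incur the same expected discounted toll. Whether or not $z$ is internal, all copies have the same value $V$ at their top node, whatever they play at $z$.*

*Proof.* A subtree of height $i$ has $V=0$ if all its nodes play type 0. It has $V=D_i$ if all its nodes play type 1, because $D_i=2\rho D_{i-1}$. So at an internal node $z$ of height $i$, both types incur toll $\rho D_{i-1}$. If $z$ is a leaf, it is shared by all copies. ∎

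### C.3 The Good Event

Let $I_k(s)$ indicate that $s$ is visited at iteration $k$.

**Lemma 8 (good event).** *With probability at least $1-1/N$, the following hold throughout the run.*

- *(E1) For all $s,a,k$, we have $\big|\sum_{i<k}t_iI_i(s)(\hat q_i-q_i^T)(s,a)\big|\le N^{1/20}$. At the timer, the bound is $N^{-1/20}$.*
- *(E2) Every state with $d_k^T(s)\ge\gamma^T/(16S)$ is visited at iteration $k$.*
- *(E3) No state with $d_k^T(s)\le2\eta$ is visited at iteration $k$.*

*Proof.* Given the past and the sampled states, $\hat q_i$ is unbiased for $q_i^T$ at every visited state. The sums in (E1) are therefore martingales with increments at most $t_iAH=A/\sqrt{i+1}$. By Azuma's inequality, each bound fails with probability at most $2\exp(-N^{1/10}/(2A^2(1+\log N)))$. Returns from the timer are at most $2\zeta\le\zeta H$, so there the increments and the threshold both shrink by the factor $\zeta$.

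Given the past, (E2) fails for a fixed pair $(s,k)$ with probability at most $N^{-4}$, and (E3) with probability at most $2\eta M_k$. A union bound completes the proof. ∎

From now on we work on this event, and the argument is deterministic.

Every source and every router node satisfies
$$d_k^T(s)\ge\frac{\gamma^T}{4(n+3)m}\ge\frac{\gamma^T}{16S}.\tag{9}$$
For router nodes this comes from the pump and the last term of (2). All these states are therefore visited at every iteration. The bound (9) also holds for every copy of an internal node $z$ whenever its controller gives types 0 and 2 total probability at least $1-\eta$.

Define the *lead* of type $j$ over type $j'$, at state $s$ and iteration $k$, as
$$\sum_{i<k}t_iI_i(s)\big(q_i^T(s,j')-q_i^T(s,j)\big).$$
A type is *beaten* if another type leads it by at least $N^{1/10}$. By (1) and (E1), the beaten types at a state have total probability at most $\eta$.

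At the timer, type 1 leads type 0 by exactly $u_k$. Hence (E1) gives $|x_k-\sigma(u_k)|\le N^{-1/20}/2$. Comparing a Riemann sum with its integral, we obtain
$$\Big|\sum_{i<k}t_ix_i-\tau_k\phi(u_k)\Big|\le\tau_kN^{-1/20}.\tag{10}$$

### C.4 The Algorithm Follows the Schedule

**Lemma 9 (schedule).** *For every $k\le N$:*

- *(a) At each clock, every type $j$ with $u_k\notin[y_j-1/m,\,y_{j+1}+1/m]$ is beaten. This holds for leaves and controllers when $\tau_k\ge N^{1/4}$, and for router nodes when $u_k\ge1/m$.*
- *(b) If $\tau_k\ge N^{3/10}$, then in every copy of node $z$, type 1 is beaten when $u_k\le o_z$, and type 0 is beaten when $u_k\ge o_{z+1}$.*

*Proof.* Assume both statements hold at all iterations $i<k$.

**Step 1: the copies have almost equal values.** Let $i<k$ satisfy $\tau_i\ge N^{3/10}$. Statement (b) determines the type played at every index, except at most one whose slot contains $u_i$. Making the determined nodes deterministic changes $V_i$ by at most $(h+1)H\eta$. By Lemma 7, the values of the copies differ negligibly.

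The value of a router node is an average of the values of the copies below it, times a factor that depends only on its level. So the children of any router node also have negligibly different values.

**Step 2: proof of (a).** Clocks are visited at every iteration. At a leaf, the toll and the bias cancel when the two types are compared. By Lemma 6 and (10), the lead of type $j$ over type $j-1$ is
$$\alpha\tau_k\big(\phi(u_k)-\phi(y_j)+\xi\big)+E,\qquad|\xi|\le N^{-1/20}.$$
Here $E=0$ at leaves and controllers. At router nodes, Step 1 gives $|E|\le2HN^{3/10}$.

If $|u_k-y_j|>1/m$, the first term has the sign of $u_k-y_j$ and absolute value at least $\alpha\tau_k/(12m)$. Up to factors $(AB)^{O(1)}$, this is at least $N^{3/20}$ when $\tau_k\ge N^{1/4}$, and at least $N^{2/5}$ when $u_k\ge1/m$. In both cases it exceeds $|E|+N^{1/10}$. So type $j$ is beaten if $u_k<y_j-1/m$, and type $j-1$ is beaten if $u_k>y_j+1/m$.

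This proves (a). It also proves (b) for leaves, since $1/m<w$.

**Step 3: when an internal node is visited.** Let $s$ be internal node $z$ in copy $l$. Call an iteration $i<k$ *scheduled* if $\tau_i\ge N^{1/4}$ and $u_i$ lies in one of the windows
$$[0,\,w_0-1/m),\qquad(o_z+w+1/m,\ o_z+2w-1/m).$$
By (a) for the controller and by (9), $s$ is visited at every scheduled iteration. Call any other iteration at which $s$ is visited *stray*.

The sampler stops by time $T$, which is when trajectories leave the feeders. It can therefore reach $s$ only from its own controller, or from the root through the router. If $l>1$, the path through the router to copy $l$ uses a type $j$ with $y_j=(l-1)/m$. If $l<m$, it uses a type with $y_{j+1}=l/m$.

By (a), an unscheduled iteration thus has $d_i^T(s)\le2\eta$ unless one of the following holds:

- $u_i<1/m$;
- $u_i\in[(l-2)/m,(l+1)/m]$;
- $u_i$ is within $1/m$ of a switching time of the controller.

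These five intervals have total length at most $10/m$. By (E3), the stray iterations have total step size at most $15\tau_N/m$. Since $q_i^T\in[0,H]$, the first inequality in (8) shows that they change the lead at $s$ by at most $\kappa w_0\tau_N/8$.

**Step 4: proof of (b) for internal nodes.** Let $s$ have height $p$ and children $s_L,s_R$. By Lemma 6,
$$\Gamma_i:=q_i^T(s,1)-q_i^T(s,0)=\rho\big(D_{p-1}+V_i(s_R)-V_i(s_L)\big)-\kappa .$$

At scheduled iterations in the first window, (a) shows that every leaf plays type 0 with probability at least $1-\eta$. Whatever the internal nodes play, we then have $V_i(s_L)\le D_{p-1}-\rho^{p-1}D_0+H\eta$. Hence
$$\Gamma_i\ge\rho^hD_0-\kappa-H\eta\ge\kappa/2 .$$

At scheduled iterations in the second window, (b) and Lemma 7 show that $\Gamma_i+\kappa$ is negligible. Hence $\Gamma_i\le-\kappa/2$.

Let $Y=\sum_{i<k}t_iI_i(s)\Gamma_i$ be the lead of type 0, and let $\tau_k\ge N^{3/10}$. There are three cases.

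- If $u_k\le w_0-1/m$, every earlier iteration with $\tau_i\ge N^{1/4}$ is scheduled. So $Y\ge\kappa N^{3/10}/4-2HN^{1/4}\ge N^{1/10}$.
- If $w_0-1/m<u_k\le o_z$, the first window has supplied step size at least $w_0\tau_N/2$, and the second has not begun. So $Y\ge(\kappa w_0/4-\kappa w_0/8)\tau_N\ge N^{1/10}$.
- If $u_k\ge o_{z+1}$, the second window has supplied step size at least $w\tau_N/2$, and the first at most $w_0\tau_N$. Using $Hw_0=\kappa w/16$ and $w_0\le w/2$,
$$Y\le\big(Hw_0+\kappa w_0/8-\kappa w/4\big)\tau_N\le-\kappa w\tau_N/8\le-N^{1/10}.$$

This proves (b) and completes the induction. ∎

### C.5 Conclusion of the Proof

**Learning.** Suppose $\tau_k\ge N^{3/10}$ and $u_k\le o_1$. By Lemma 9(b), every tree node plays type 0 with probability at least $1-\eta$. So $V_k$ is negligible at the root and throughout the router.

Starting from the root, all costs other than tolls occur at time $T-1$ or later. Hence
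$$\Delta(\pi_k)\le N\eta+H\gamma^{T-1}\le2H\gamma^T .$$
This covers all $N^{2/3}\le k\le N/2$, because there $\tau_k\ge N^{1/3}/H\ge N^{3/10}$ and $u_k\le3/4\le o_1$.

**Unlearning.** Let $s_{\rm top}$ be the top of the router. The root is always visited, so at iteration $N$ its type 1 leads type 0 by
$$\sum_{k<N}t_k\big(\beta-0.9\gamma V_k(s_{\rm top})\big).$$
We have just seen that $V_k(s_{\rm top})$ is negligible unless $\tau_k<N^{3/10}$ or $u_k>o_1$, and it is always at most $H$. Moreover,
$$H(1-o_1)=3Hwn\le\frac{H}{40B}=\frac\beta2 .$$
The lead is therefore at least $\beta\tau_N/2-2HN^{3/10}\ge N^{1/10}$. So $\pi_N$ plays type 1 at the root with probability at least $1-\eta$.

Since $u_N=1=o_{n+1}$, Lemma 9(b) shows that every tree node plays type 1 with probability at least $1-\eta$. Every copy thus has value $D_h=H/20$, up to a negligible error. Each router level contributes a factor $\gamma^2$. By the third inequality in (8),
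$$\Delta(\pi_N)\ge0.9\gamma\cdot\gamma^{2r}\cdot\frac H{20}-\beta-N\eta\ge\frac H{125}.\qquad∎$$
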